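# How Far Can You Train? A Short Proof of Kernel Stability in Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper asserts that a wide network keeps its Neural Tangent Kernel (NTK) throughout training in a block-Gaussian subspace of dimension $O(L^3\varepsilon^{-2}\log(NL/\delta))$, given suitable layer-wise learning rates. We give a short, self-contained proof. At each fixed point of the subspace, the weights are still independent Gaussians. One induction over the layers therefore bounds the restricted Hessian, and the energy identity for gradient flow finishes the argument. No stopping time, bootstrap or eigenvalue assumption is needed. The proof lowers the depth factor from $L^3$ to $L$ and also applies at finite width.

The clause about learning rates is essential. The original paper's formal statement omits it, and we show that this unit-rate statement is false, even for a sigmoid network with one hidden layer and one sample. Our proof covers unit rates after an explicit enlargement of the dimension.

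## 1 Introduction

Neural networks can often be trained inside a random affine subspace of very small dimension (Li et al., 2018). Anonymous (2027), which we call the *source paper*, proposes an explanation. By the Johnson–Lindenstrauss (JL) lemma, a random projection nearly preserves the inner products of the $N$ sample gradients, and hence the NTK. The source paper's main theorem says that this agreement persists during training.

Persistence is the hard part, because the trained parameters depend on the projection. The source paper bounds the Hessian in the full parameter space and transfers that bound to the subspace. It then controls the residual, the gradients, the parameters and the smallest kernel eigenvalue together in a five-step bootstrap. How much of this is needed?

**Our approach.** We differentiate only along the subspace. For a fixed coordinate vector $\phi$, the parameters $\theta_0+P\phi$ form an ordinary Gaussian initialization with a larger variance. A forward pass thus bounds the moments of the restricted Hessian at $\phi$. Averaging over $\phi$ shows that the kernel is nearly constant on a whole ball. Training enters only at the end, through the fact that a gradient flow cannot travel far without spending loss.

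### 1.1 Our Contributions

We prove the source paper's main theorem (its Theorem 4.2), with the precise conclusion of its Theorem A.14, for $16\varepsilon^{-2}\log(2NL/\delta)$ dimensions per layer. We make the same assumptions on the network and the data, and the widths may grow at arbitrary relative rates. All learning rates below an explicit, width-independent threshold are allowed (Theorem 4.1, or formally Theorems A.5 and A.6).

We also show that some such threshold is necessary. The source paper's Theorem A.14 is written for unit learning rates, with a dimension independent of the labels and the time horizon. In that literal form it is false (Theorem 4.2, or formally Theorem B.1).

## 2 Related Work

Our proof combines known techniques from three areas.

**Random Subspace Training and Dimension Reduction.** Larsen et al. (2022) and Cheng et al. (2026) study when a random subspace meets a low-loss set. Malladi et al. (2023) and Li et al. (2026) apply the JL lemma (Johnson & Lindenstrauss, 1984) to the NTK at a single parameter value or step. The only argument we know for the statement along an entire trajectory is the source paper's. We keep its formulation and its layer-wise use of JL, and only sum the errors more carefully.

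**Lazy Training.** The constancy of the NTK goes back to Jacot et al. (2018), and Liu et al. (2020) derive it from a small Hessian. Our displacement bound, Lemma A.4, is implicit in Chizat et al. (2019) and explicit in Boix-Adserà & Littwin (2023). Both works also identify the initial residual as a limit on laziness, and our counterexample exploits this effect.

**Regularity of Gaussian Networks.** Bounding moments by conditioning on earlier layers is standard (Matthews et al., 2018). The closest precedent for our method is Bracale et al. (2021), who combine such bounds with Kolmogorov's criterion to obtain equicontinuity in the *input*; see also Hanin (2021). We apply this strategy to gradients in the *subspace coordinates*. Our averaging step is the classical proof of Morrey's inequality (Brezis, 2011, Theorem 9.12).

## 3 Background and Preliminaries

Fix a depth $L\ge2$, a bias scale $\beta\ge0$, and data $(x_i,y_i)_{i\le N}$. The activation $\sigma$ is Lipschitz and $C^2$, with $\sigma''$ bounded. The widths are $n_0,\dots,n_L$, with $n_L=1$; Remark A.8 covers vector outputs. We write $|\cdot|$ for the Euclidean norm.

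**The neural tangent kernel.** Collect the weights and biases of layer $\ell$ in a matrix $A_\ell$ with $N_\ell=n_\ell(n_{\ell-1}+1)$ entries. In the NTK parametrization,

$$a_0=\Big(\frac{x}{\sqrt{n_0}},\beta\Big),\qquad z_\ell=A_\ell a_{\ell-1},\qquad a_\ell=\Big(\frac{\sigma(z_\ell)}{\sqrt{n_\ell}},\beta\Big),\qquad f_\theta(x)=z_L .$$

The initialization $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. Put $g_i=\nabla_\theta f_{\theta_0}(x_i)$, $K_{ij}=\langle g_i,g_j\rangle$ and $M=\max_iK_{ii}$.

**The random subspace.** Let $P^{(\ell)}\in\mathbb R^{N_\ell\times d_\ell}$ have i.i.d. $\mathcal N(0,1/d_\ell)$ entries, independently across layers and of $\theta_0$. Let $P$ be the block-diagonal matrix with these blocks, and set

$$d=\sum_\ell d_\ell,\qquad k=\min_\ell d_\ell,\qquad F_i(\phi)=f_{\theta_0+P\phi}(x_i)\quad(\phi\in\mathbb R^d).$$

### 3.1 Problem Formulation

Given learning rates $\eta_\ell>0$, training follows

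$$\dot\phi^{(\ell)}=-\eta_\ell\nabla_{\phi^{(\ell)}}\mathcal L(\phi),\qquad \phi(0)=0,\qquad \mathcal L(\phi)=\tfrac12\sum_i\big(F_i(\phi)-y_i\big)^2. \tag{1}$$

Write $\eta_{\max}=\max_\ell\eta_\ell$ and $\mathcal L_0=\mathcal L(0)$. The projected kernel is

$$\Theta^P_{ij}(t)=\big\langle\nabla F_i(\phi(t)),\nabla F_j(\phi(t))\big\rangle .$$

Let $\underline n$ be the smallest hidden width. For infinite-width statements we assume, as the source theorem does, that $K\to K_\infty$ in probability as $\underline n\to\infty$, with $K_\infty$ deterministic. Put $M_\infty=\max_iK_\infty(i,i)$. For fixed $d_\ell$, $\varepsilon,\delta\in(0,1)$ and $T,\xi>0$, the desired conclusion is

$$\liminf_{\underline n\to\infty}\ \mathbb P\Big(\sup_{0\le t\le T}\max_{i,j}\big|\Theta^P_{ij}(t)-K_\infty(i,j)\big|\le\varepsilon M_\infty+\xi\Big)\ge1-\delta. \tag{2}$$

The source paper asks for $d_\ell\ge C_{\rm JL}L^2\varepsilon^{-2}\log(2NL/\delta)$, with $C_{\rm JL}$ a universal constant. Its Theorem 4.2 allows a choice of layer-wise rates, and its experiments take $\eta_\ell=d_\ell/N_\ell$ before rescaling time. Its Theorem A.14 refers to the flow with $\eta_\ell=1$. We treat both settings.

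## 4 A Gaussian Moment Approach

### 4.1 Main Result: Stability of the Projected Kernel

The proof has two stages, which are carried out and combined in Appendix A.

**Stage I: the kernel at initialization.** The JL error in a layer is proportional to that layer's share of the squared gradient norm. These shares add up to the whole, so every layer may use the full tolerance $\varepsilon$ (Lemma A.1). This saves a factor $L^2$.

**Stage II: the kernel on a ball.** Second derivatives of $F_i$ along a fixed unit direction have size $O(1/k)$ (Lemma A.2). Consequently $\nabla F_i$ varies by $O(\rho\sqrt d/k)$ on the ball of radius $\rho\le\sqrt k$ (Lemma A.3). The flow stays in that ball as long as $t\,\eta_{\max}\mathcal L_0\le\rho^2$ (Lemma A.4). This last bound does not involve the kernel, so there is no circularity to resolve.

**Theorem 4.1 ((Informal) Main Result).** *Suppose that*

$$d_\ell\ge16\,\varepsilon^{-2}\log(2NL/\delta)\qquad(\ell=1,\dots,L). \tag{3}$$

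*Then (2) holds whenever the learning rates are eventually below a positive threshold that does not depend on the widths. In particular, for $\eta_\ell=d_\ell/N_\ell$ it holds for all $T,\xi>0$.*

Since $L\ge2$, the source paper's hypothesis with $C_{\rm JL}=4$ implies (3).

### 4.2 A Matching Limit on the Training Horizon

Our Hessian bound decays with the subspace dimension, but not with the width. The source paper's Lemma A.9 claims decay in the width. Its proof uses $|P^{(\ell)}u|^2\le2$ for a unit vector $u$, whereas this quantity concentrates around $N_\ell/d_\ell\to\infty$. Its Lemma A.10 also needs $\Theta^P(0)$ to be positive definite, which is impossible when $d<N$. The next result shows that the unit-rate statement itself fails.

**Theorem 4.2 ((Informal) Failure at Unit Rates).** *Take a sigmoid network with $L=2$, $d_1=d_2=k$ and $\eta_1=\eta_2=1$. For a suitable single sample with label of order $\sqrt k$, the projected kernel leaves $[K_\infty/2,\,3K_\infty/2]$ by time $1$ with probability at least $1-3e^{-2k}$, at every sufficiently large width.*

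For these networks, the kernel is therefore stable while $t\,\eta_{\max}\mathcal L_0$ is a small multiple of $k$, and it can change substantially once this quantity is a large multiple of $k$.

## 5 Conclusion

Kernel stability in a random subspace follows from one Gaussian moment estimate and the energy identity. The dimension plays two roles: it sets the accuracy at initialization, and it sets how long that accuracy is guaranteed to last. Width cannot replace it in the second role. Our horizon has the right order in $k$ for two-layer networks, but its constant may be exponentially small in the depth. We leave the correct depth dependence open.

## AI Use Statement

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## A Theoretical Analysis: Proof of the Main Theorem

### A.1 Notation and Setup

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $C$ denotes constants depending only on $\sigma$ and $\beta$. We use three textbook facts.

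**(F1) Gaussian bounds.** A centered Gaussian $X$ satisfies $\|X\|_p\le\sqrt p\,\|X\|_2$ for $p\ge2$. For $\varepsilon\in(0,1)$, we have $\mathbb P(|\chi^2_q/q-1|>\varepsilon)\le2e^{-q\varepsilon^2/8}$ (Wainwright, 2019, Example 2.11).

**(F2) Nets.** The unit ball and unit sphere of $\mathbb R^d$ each contain an $h$-net with at most $(1+2/h)^d$ points. For symmetric $H$, we have $\|H\|_{\rm op}\le2\max_u|u^\top Hu|$, where $u$ ranges over a $\frac14$-net of the sphere (Vershynin, 2018, Sections 4.2 and 4.4).

**(F3) The Marcinkiewicz–Zygmund inequality.** For i.i.d. $Y_1,\dots,Y_n$ and $p\ge2$,

$$\Big\|\frac1n\sum_rY_r-\mathbb EY_1\Big\|_p\le2\sqrt{p/n}\,\|Y_1\|_p .$$

Indeed, symmetrization and Khintchine's inequality bound the left side by $\frac{2\sqrt p}{n}\|\sum_rY_r^2\|_{p/2}^{1/2}$, and the triangle inequality gives the stated form.

### A.2 Stage I: The Kernel at Initialization

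**Lemma A.1 (Initialization).** *Under (3), with probability at least $1-\delta/4$, we have $\max_{i,j}|\Theta^P_{ij}(0)-K_{ij}|\le\varepsilon M$.*

*Proof.* Condition on $\theta_0$, and let $g_i^{(\ell)}$ be the layer-$\ell$ block of $g_i$. For fixed $w$, the variable $|P^{(\ell)\top}w|^2$ has the law of $|w|^2\chi^2_{d_\ell}/d_\ell$. Up to sign, each layer has at most $N^2$ nonzero vectors of the form $g_i^{(\ell)}\pm g_j^{(\ell)}$. By (F1), all their squared norms are preserved within a factor $1\pm\varepsilon$, except with probability

$$2LN^2e^{-k\varepsilon^2/8}\le\frac{\delta^2}{2L}\le\frac\delta4 .$$

Since $\nabla F_i(0)=P^\top g_i$ and $4\langle u,v\rangle=|u+v|^2-|u-v|^2$, it follows that

$$|\Theta^P_{ij}(0)-K_{ij}|\le\frac\varepsilon2\sum_\ell\big(|g_i^{(\ell)}|^2+|g_j^{(\ell)}|^2\big)=\frac\varepsilon2(K_{ii}+K_{jj})\le\varepsilon M.\qquad\square$$

### A.3 Stage II: The Kernel on a Ball

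Set $\kappa=C_0^L\big(1+\beta^2+\max_i|x_i|^2/n_0\big)$, where $C_0\ge1$ is a sufficiently large constant depending only on $\sigma$ and $\beta$.

**Lemma A.2 (Moments at a Fixed Point).** *Let $p\ge2$ and $\underline n\ge p^5$. For every $i$ and all deterministic $\phi,v\in\mathbb R^d$ of norm at most $\sqrt k$,*

$$\|F_i(\phi)\|_p\le\kappa\sqrt p,\qquad\|v^\top\nabla^2F_i(\phi)\,v\|_p\le\kappa\sqrt p .$$

*Proof.* Take the input $x_i$. Primes on $A_\ell,a_\ell,z_\ell$ denote derivatives at $\tau=0$ along the line $\phi+\tau v$. We track the single quantity

$$S_\ell=1+|a_\ell|^4+|a_\ell'|^4+|a_\ell''|^2 .$$

Fix $\ell$, and abbreviate $A=A_\ell$, $z=z_\ell$, $a=a_{\ell-1}$, $S=S_{\ell-1}$. Since $A$ is affine in $\phi$,

$$z=Aa,\qquad z'=A'a+Aa',\qquad z''=2A'a'+Aa''.$$

The pairs $(A_{rs},A'_{rs})$ are i.i.d. centered Gaussian vectors, independent of the earlier layers, with

$$\operatorname{Var}A_{rs}=1+|\phi^{(\ell)}|^2/d_\ell\le2,\qquad\operatorname{Var}A'_{rs}=|v^{(\ell)}|^2/d_\ell\le1 .$$

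Condition on the blocks of $\theta_0$ and $P$ in the earlier layers. The triples $(z_r,z_r',z_r'')$, $r\le n_\ell$, are then i.i.d. centered Gaussian vectors. By the triangle inequality in $L^2$, their coordinates have standard deviations at most

$$4S^{1/4},\qquad4S^{1/4},\qquad4S^{1/2}. \tag{4}$$

*Hidden layers.* The first two derivatives of $\sigma(z_r)$ along the line are $\sigma'(z_r)z_r'$ and $\sigma''(z_r)(z_r')^2+\sigma'(z_r)z_r''$. Since $\sigma'$ and $\sigma''$ are bounded, Jensen's inequality gives

$$S_\ell\le\frac C{n_\ell}\sum_rY_r,\qquad Y_r=1+z_r^4+(z_r')^4+(z_r'')^2 .$$

By (4) and (F1), $Y_r$ has conditional mean at most $CS$ and conditional $L^p$ norm at most $Cp^2S$. By (F3), the conditional $L^p$ norm of $S_\ell$ is at most $C(1+p^{5/2}n_\ell^{-1/2})S\le2CS$. Removing the conditioning and iterating,

$$\|S_{L-1}\|_p\le(2C)^{L-1}S_0,\qquad S_0=1+|a_0|^4 .$$

*Output layer.* Here $z_L=F_i(\phi)$ and $z_L''=v^\top\nabla^2F_i(\phi)v$. By (4), (F1) and $S_{L-1}\ge1$, both have $L^p$ norm at most

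$$4\sqrt p\,\|S_{L-1}^{1/2}\|_p\le4\sqrt p\,\|S_{L-1}\|_p^{1/2}\le\kappa\sqrt p.\qquad\square$$

The point $\phi(t)$ is random, so we need a bound that holds on a whole ball at once. Averaging provides it.

**Lemma A.3 (Uniform Gradient Bound).** *Let $\underline n\ge(2d)^5$, and fix $i$ and $0<\rho\le\sqrt k$. With probability at least $1-e^{-2d}$,*

$$\sup_{|\phi|\le\rho}|\nabla F_i(\phi)-\nabla F_i(0)|\le200\,\kappa\rho\sqrt d/k .$$

*Proof.* Put $p=2d$ and $H(\phi)=\|\nabla^2F_i(\phi)\|_{\rm op}$, and let $B$ be the ball $\{|\phi|\le\rho\}$. For fixed $\phi\in B$, apply Lemma A.2 with $v=\sqrt k\,u$ for each $u$ in a $\frac14$-net of the sphere. By (F2),

$$\|H(\phi)\|_p\le2\cdot9^{d/p}\kappa\sqrt p/k=6\kappa\sqrt p/k .$$

Let $U$ be an independent uniform point of $B$, and set $\Lambda=(\mathbb E_UH(U)^p)^{1/p}$. By Fubini's theorem, $\|\Lambda\|_p\le6\kappa\sqrt p/k$. By Markov's inequality, $\Lambda\le6e\kappa\sqrt p/k$ except with probability $e^{-p}$.

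Now fix a realization of the network and any $\phi\in B$. For $0<s\le1$, the point $U_s=(1-s)\phi+sU$ is uniform on a ball inside $B$ of relative volume $s^d$. Hence

$$\mathbb E_UH(U_s)\le\big(\mathbb E_UH(U_s)^p\big)^{1/p}\le s^{-d/p}\Lambda=s^{-1/2}\Lambda .$$

Integrating along the segment from $\phi$ to $U$ gives

$$|\nabla F_i(\phi)-\mathbb E_U\nabla F_i(U)|\le2\rho\int_0^1\mathbb E_UH(U_s)\,ds\le4\rho\Lambda .$$

The same bound holds at $0$, so $|\nabla F_i(\phi)-\nabla F_i(0)|\le8\rho\Lambda$. Finally, $48\sqrt2\,e<200$. $\square$

**Lemma A.4 (Energy Bound; Chizat et al., 2019).** *The flow (1) exists for all $t\ge0$, and $|\phi(t)|^2\le t\,\eta_{\max}\mathcal L_0$.*

*Proof.* The vector field is $C^1$, so there is a unique local solution. Along it,

$$-\frac{d}{dt}\mathcal L(\phi(t))=\sum_\ell\frac{|\dot\phi^{(\ell)}|^2}{\eta_\ell}\ge\frac{|\dot\phi|^2}{\eta_{\max}} .$$

Cauchy–Schwarz and $\mathcal L\ge0$ give $|\phi(t)|^2\le t\int_0^t|\dot\phi|^2\le t\,\eta_{\max}\mathcal L_0$. This also rules out blow-up. $\square$

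### A.4 Stage III: Combining the Bounds

**Theorem A.5 (Main Result: Finite Width).** *Let $\varepsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$. Assume (3) and $\underline n\ge(2d)^5$, and put*

$$\rho=\frac{\gamma k}{800\,\kappa\sqrt d}.$$

*With probability at least $1-\delta/2$, simultaneously for all labels, all learning rates and all $t\ge0$ with $t\,\eta_{\max}\mathcal L_0\le\rho^2$,*

$$\max_{i,j}|\Theta^P_{ij}(t)-K_{ij}|\le\varepsilon M+\gamma(1+M).$$

*Proof.* We have $\rho\le\sqrt k$, and (3) gives $Ne^{-2d}\le\delta/4$. So with probability at least $1-\delta/2$, the conclusions of Lemma A.1 and of Lemma A.3 for every $i$ all hold. This event does not involve the labels or the rates.

On this event, $|\nabla F_i(0)|^2=\Theta^P_{ii}(0)\le2M$. Lemma A.4 gives $|\phi(t)|\le\rho$, so $|\nabla F_i(\phi(t))-\nabla F_i(0)|\le\gamma/4$. Therefore

$$|\Theta^P_{ij}(t)-\Theta^P_{ij}(0)|\le\frac\gamma2\sqrt{2M}+\frac{\gamma^2}{16}\le\gamma(1+M).$$

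Adding the bound of Lemma A.1 completes the proof. $\square$

**Theorem A.6 (Main Result: Infinite Width).** *Fix $\varepsilon,\delta\in(0,1)$, $T,\xi>0$, and dimensions satisfying (3). Suppose $K\to K_\infty$ in probability. Take $\rho$ as in Theorem A.5 with $\gamma=\min\{1,\xi/(4+2M_\infty)\}$, and put*

$$\eta_*=\frac{\delta\rho^2}{2T\,(2N\kappa^2+|y|^2)} .$$

*If $\eta_{\max}\le\eta_*$ at all sufficiently large widths, then (2) holds. In particular, if $\eta_{\max}\to0$, as it does for $\eta_\ell=d_\ell/N_\ell$, then (2) holds for all $T,\xi>0$.*

*Proof.* Lemma A.2 with $p=2$ gives

$$\mathbb E\mathcal L_0\le\sum_i\mathbb EF_i(0)^2+|y|^2\le2N\kappa^2+|y|^2 .$$

By Markov's inequality, $T\eta_{\max}\mathcal L_0\le\rho^2$ except with probability $\delta/2$. The bound of Theorem A.5 thus holds on all of $[0,T]$ with probability at least $1-\delta$.

With probability tending to one, we also have $\max_{i,j}|K_{ij}-K_\infty(i,j)|\le\min\{1,\xi/4\}$. On both events, the error in (2) is at most

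$$\varepsilon(M_\infty+\xi/4)+\gamma(2+M_\infty)+\xi/4\le\varepsilon M_\infty+\xi.\qquad\square$$

*Remark A.7 (Constant rates and long horizons).* When every $d_\ell$ equals $k$, the condition $\eta_{\max}\le\eta_*$ reads

$$k\ge\frac{2(800\kappa)^2L}{\gamma^2\delta}\;\eta_{\max}T\,\big(2N\kappa^2+|y|^2\big). \tag{5}$$

So (2) holds at unit rates under (3) and (5). The averaged loss used in the source paper's main text corresponds to $\eta_\ell=1/N$. In that case, for bounded data and fixed $\gamma$, the right side of (5) is bounded in $N$, and the required dimension remains logarithmic in $N$.

With $\eta_\ell=d_\ell/N_\ell$, the coordinates $\phi$ barely move in fixed time. Theorem A.5 is then the more informative statement, since it covers horizons proportional to $\min_\ell N_\ell$.

*Remark A.8 (Vector outputs and other losses).* For fixed $n_L>1$, treat each pair consisting of a sample and an output coordinate as one index $i$. The proofs apply with $Nn_L$ in place of $N$. Theorem A.5 uses the loss only through Lemma A.4, so it holds for every nonnegative $C^2$ loss.

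## B An Impossibility Result for Unit Learning Rates

This appendix is not used in the proof of the main theorem. The idea is that a stable kernel forces the output to rise with slope about $\sqrt{K_\infty}$ along the trajectory. For a large input, the range of the output on a ball is too small to allow this.

**Theorem B.1 (Failure at Unit Rates).** *Let $L=2$, $n_0=N=1$, $\eta_1=\eta_2=1$ and $T>0$. Suppose that $\sigma$ is also bounded and nonconstant. There exist an input $x$, with $K_\infty>0$, and a constant $y_0$ such that, for all $d_1=d_2=k\ge1$, $y\ge y_0\sqrt k$ and $n_1\ge(4k)^5$, the event*

$$E=\Big\{\sup_{0\le t\le T}|\Theta^P(t)-K_\infty|\le K_\infty/2\Big\}$$

*has probability at most $3e^{-2k}$.*

*Proof.* Write $F=F_1$ and $s=\sqrt{x^2+\beta^2}$, and assume $s\ge1$.

*Step 1: the kernel is large.* Let $Z\sim\mathcal N(0,1)$, and let $w_r$ and $z_r$ be the initial output weights and hidden preactivations. By the law of large numbers,

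$$K=\beta^2+\frac1{n_1}\sum_r\big(\sigma(z_r)^2+s^2w_r^2\sigma'(z_r)^2\big)\ \longrightarrow\ K_\infty=\beta^2+\mathbb E\sigma(sZ)^2+s^2\,\mathbb E\sigma'(sZ)^2 .$$

Moreover,

$$s^2\,\mathbb E\sigma'(sZ)^2=\frac s{\sqrt{2\pi}}\int\sigma'(u)^2e^{-u^2/(2s^2)}\,du\ge s\,\mathbb E\sigma'(Z)^2 .$$

Hence $cs\le K_\infty\le Cs^2$, where $c=\mathbb E\sigma'(Z)^2>0$.

*Step 2: the output is small on a ball.* Let $B=\{|\phi|\le\sqrt k\}\subset\mathbb R^{2k}$. Here $\kappa\le Cs^2$, and on $E$ we have $|\nabla F(0)|^2\le3K_\infty/2$. By Lemma A.3, on $E$ and outside an event of probability $e^{-4k}$, the function $F$ is $C_1s^2$-Lipschitz on $B$. The constant $C_1$ depends only on $\sigma$ and $\beta$.

By (F2), $B$ has a $(\sqrt k/s^2)$-net with at most $(3s^2)^{2k}$ points. Given the first layer, the value of $F$ at each net point is a centered Gaussian of variance at most $V=2(\sup\sigma^2+\beta^2)$. It therefore exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2V)}$. Take $\lambda^2=4Vk\log(3es^2)$. A union bound shows that $|F|\le\lambda$ on the whole net, except with probability $2e^{-2k}$.

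Thus, on $E$ and outside an event of probability $3e^{-2k}$,

$$\sup_B|F|\le R\sqrt k,\qquad R=C_1+2\sqrt{V\log(3es^2)} . \tag{6}$$

By Step 1, we can fix $x$ so large that $\sqrt{K_\infty/2}>\max\{1,2R\}$. Set $y_0=R+T^{-1}e^{3K_\infty T/2}$. Neither choice depends on $k$ or $n_1$.

*Step 3: $E$ and (6) are incompatible.* Suppose both hold. The residual $\Delta(t)=y-F(\phi(t))$ satisfies

$$\dot\Delta=-\Theta^P\Delta,\qquad\Delta(0)\ge T^{-1}e^{3K_\infty T/2}\sqrt k .$$

So $\Delta\ge\sqrt k/T$ on $[0,T]$. Since $\Theta^P\ge K_\infty/2\ge1$, the speed $|\dot\phi|=\Delta\sqrt{\Theta^P}$ is also at least $\sqrt k/T$. The path therefore reaches length exactly $\sqrt k$ at some time $t_*\le T$, and $\phi(t_*)\in B$. But

$$F(\phi(t_*))-F(0)=\int_0^{t_*}\Theta^P\Delta\,dt=\int_0^{t_*}\sqrt{\Theta^P}\,|\dot\phi|\,dt\ge\sqrt{K_\infty/2}\,\sqrt k>2R\sqrt k,$$

which contradicts (6). Hence $\mathbb P(E)\le3e^{-2k}$. $\square$

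*Remark B.2 (Consequences).* Take $\varepsilon=\frac14$, $\delta=\frac12$ and $\xi=K_\infty/4$. Then (2) would give $\liminf\mathbb P(E)\ge\frac12$, while Theorem B.1 gives $\mathbb P(E)<\frac12$ for every $k$. So no value of $C_{\rm JL}$ makes the source paper's Theorem A.14 true at unit rates. The example has a positive definite limiting kernel and $d\ge N$, so adding those assumptions would not help.

For $y=y_0\sqrt k$, we have $\mathcal L_0\le F(0)^2+y_0^2k$, which is $O(k)$ with probability tending to one as $k\to\infty$. The kernel thus escapes while $t\,\eta_{\max}\mathcal L_0=O(k)$. Since $\rho^2$ is proportional to $k$ here, the horizon in Theorem A.5 has the optimal order in $k$ for these networks.
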